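# Time Series Graphs from Short Delay Embeddings: Generic Identification of Sparse Connected Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many delayed copies of a $p$-dimensional stationary Gaussian time series are needed to determine its conditional independence graph (CIG). The series is autoregressive of order $q$, its CIG is connected, and all results hold for almost every parameter value. The usual multi-attribute graph, read from the zero blocks of the delay-embedded precision matrix, is complete at every delay. Nevertheless, for sparse graphs, embeddings much shorter than $q$ determine the graph, the order and the whole spectrum, among all graphical autoregressions with no more parameters. If $q\ge6$, the maximum degree is $\Delta$, and $p\ge30q^2\Delta^7$, then **one delay suffices**, while zero delays do not determine the spectrum. For $k$-degenerate graphs, $2\lceil q(k+1)/(p-1)\rceil+5$ delays suffice whenever this number is below $q$. With edge set $\mathcal E$, determining the spectrum requires more than $q(p+2|\mathcal E|)/p^2-1/2$ delays. For a fixed model, a combinatorial penalized pseudo-likelihood estimator is consistent at the sufficient delays.

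## 1. Introduction

The CIG of a multivariate time series joins two component series when they are dependent given all the others. For Gaussian series, it is the support of the inverse power spectral density (PSD) [1]. For an autoregression of order $q$, the Yule–Walker equations recover the PSD from the autocovariances at lags $0,\dots,q$, and graphical autoregressive fitting uses all of these lags [2].

Tugnait [3] attaches to each node a component series and its $d$ delayed copies, and estimates the resulting multi-attribute graph [4] by penalized pseudo-likelihood. The approach is motivated by letting $d\to\infty$, but is run with small $d$. The sequel [5, Remark 2] leaves unresolved how large $d$ must be for the two graphs to agree.

For generic autoregressions with a connected, incomplete CIG, we show that they never agree. We then ask how large $d$ must be for the embedded covariance to determine the CIG by other means. For sparse graphs, the answer is governed by $q/p$ rather than $q$: additional channels substitute for additional lags. On a sufficiently large connected graph of bounded degree, with $q\ge6$, the law of two consecutive samples generically determines the process among models with no more parameters.

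The closest identification results concern directed models of order one, observed at a single time. Young, Yeung and Raftery [6] assume known noise covariance, known signs and a special sparsity pattern. Liu [7] gives sufficient conditions for distinguishing graphs under equal noise variances. Recke et al. [8] use non-Gaussian cumulants. Here only second moments are used, and the graph, order and noise covariance are all unknown.

Our proofs borrow the shift argument of ESPRIT [9] and frequency warping [10]. The idea that one further derivative can turn local information into global information is familiar from the identification of differential equations [11].

Secs. 2 and 3 formulate the problem, and Sec. 4 defines the estimator. The main results are in Sec. 5, with examples in Sec. 6. The appendices prove the two key lemmas.

*Notation*: We write $z=e^{\iota\theta}$, $s=\cos\theta$ and $\langle F\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F\,d\theta$. A dot denotes $d/d\theta$, and $^*$ denotes conjugate transpose. The space $\mathcal P$ consists of the real Laurent polynomials in $z$ of degree at most $q$, meaning that their exponents lie in $[-q,q]$. "Generic" means outside a Lebesgue null set. A graph is $k$-degenerate if its nodes can be ordered so that each has at most $k$ later neighbors.

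## 2. Graphical Models

### 2.1. Autoregressive Time Series

Let $x(t)\in\mathbb R^p$, $p\ge2$, be zero-mean, stationary and Gaussian, with PSD $S\succ0$. Put $K=S^{-1}$ and
$$R_h=\mathbb E\{x(t+h)x^\top(t)\}=\langle z^hS\rangle .$$
For a graph $G=(V,\mathcal E)$ on $p$ nodes, let $\mathcal L(G,q)$ be the space of matrices $K=\sum_{|h|\le q}K_hz^h$ with real coefficients, $K_{-h}=K_h^\top$, and $K_{ij}\equiv0$ for distinct nonadjacent $i,j$. Its dimension is
$$D(G,q)=(q+1)p+(2q+1)|\mathcal E|.$$
Let $\mathcal M(G,q)$ be the open convex cone of its elements that are positive definite on $|z|=1$. It describes exactly the stationary nonsingular autoregressions of order at most $q$ whose CIG is contained in $G$ [1, 2]. The map
$$\rho_d(K)=(R_0,\dots,R_d)$$
is real analytic. By the Yule–Walker equations, it is also semialgebraic.

### 2.2. Standard Facts

**(F1)** The kernel dimension of a continuous matrix family is upper semicontinuous. For an analytic family on a connected open set, it is minimal outside a closed null set.

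**(F2)** A semialgebraic relation whose domain has positive measure has a smooth selection on some open set. A semialgebraic map does not increase dimension, and is continuous outside a lower-dimensional subset of its domain. A nonempty semialgebraic set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$. See [12].

**(F3)** Suppose $K\in\mathcal L(G,q)$ is positive semidefinite on the circle and $\det K\not\equiv0$. Then $K=A^*A=B^*B$ for real square matrix polynomials of degree at most $q$, with $A(z)$ and $z^qB(1/z)$ invertible in $|z|<1$. Each factor is unique up to a constant orthogonal matrix on the left. This is the matrix Fejér–Riesz theorem [13].

## 3. Multi-Attribute Formulation and Identification

Let $\Sigma_d$ be the covariance of $y(t)=[x^\top(t)\ \cdots\ x^\top(t-d)]^\top$. Knowing $\Sigma_d$ is equivalent to knowing $\rho_d(K)$. Let $\Omega_d^{(ij)}$ be the block of $\Sigma_d^{-1}$ indexed by the copies of components $i$ and $j$. The multi-attribute graph joins $i$ and $j$ when this block is nonzero. Density of the precision matrix at $d=0$ has been observed before, for example in [7]. It persists at every delay.

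*Proposition 1*: Let $G$ be connected and $q\ge1$. For generic $K\in\mathcal M(G,q)$,
$$\inf_{d\ge0}\ \min_{i\ne j}\|\Omega_d^{(ij)}\|_F>0.\qquad\bullet$$

*Proof*: The block of $\Sigma_d^{-1}$ belonging to $x(t)$ is the inverse prediction-error covariance based on $d$ lags. It is constant for $d\ge q$. By analyticity, it suffices to find one $K$ for which, at every $d$, this block has no zero entry.

Take $K=I-\delta(z+z^{-1})(I+\mathsf A)$, where $\mathsf A$ is the adjacency matrix and $\delta>0$ is small. The bi-infinite precision operator is $I-C$, with $C$ entrywise nonnegative and $\|C\|<1$. Its Schur complement on the window $W$ is
$$I-C_{WW}-\sum_{j\ge0}C_{WW^c}(C_{W^cW^c})^jC_{W^cW}.$$
Any two distinct components at time $t$ are joined by a path through later times. The corresponding entry is therefore strictly negative. ∎

Recovery must thus use more than the zero pattern. Some restriction on competing models is also unavoidable, since an order-$d$ autoregression on the complete graph reproduces $\Sigma_d$. We use parsimony, as is customary in generic model identification; compare [7, Definition 4].

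*Definition*: The pair $(G,q)$ is **identified at delay $d$** if, for generic $K\in\mathcal M(G,q)$, every graph $G'$ on $V$ and every $q'\ge0$,
$$K'\in\mathcal M(G',q'),\quad D(G',q')\le D(G,q),\quad \rho_d(K')=\rho_d(K)\quad\Longrightarrow\quad K'=K .$$
The competitor need not be connected or have bounded degree.

## 4. Penalized Pseudo-Likelihood Solution

Let $\hat\Sigma_d$ be the sample covariance of $n$ windows $y(t)$. They may be consecutive overlapping windows of one trajectory, or independent short records. We use the loss of [3],
$$\ell(\Sigma)=\ln\det\Sigma+\operatorname{tr}(\hat\Sigma_d\Sigma^{-1}),$$
but penalize the dimension of the underlying time series model:
$$(\hat G,\hat q)\in\arg\min_{G',q'}\Big\{\inf_{K'\in\mathcal M(G',q')}\ell(\Sigma_d(K'))+\lambda_nD(G',q')\Big\}.\tag{1}$$
Let $\hat K\in\mathcal M(\hat G,\hat q)$ attain the inner infimum to within $1/n$.

## 5. Theoretical Analysis

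We assume (A0) and either (A1) or (A2).

- **(A0)** $G$ is connected.
- **(A1)** $G$ has maximum degree $\Delta$, $q\ge6$, and $p\ge30q^2\Delta^7$. In this case put $m=0$.
- **(A2)** $G$ is $k$-degenerate, and $r=\lceil q(k+1)/(p-1)\rceil+2$ satisfies $2r+1<q$. In this case put $m=2r$.

The derivative of $R_h$ in direction $E$ is $-\langle z^hSES\rangle$. Lemmas 1 and 2 are proved in Appendices B and C.

*Lemma 1*: Under these assumptions, $\rho_m$ has injective derivative at generic $K\in\mathcal M(G,q)$. Under (A2), the larger map
$$(E,c)\longmapsto\big(\langle z^hSES\rangle-c\langle z^hsS\rangle\big)_{0\le h\le m}\tag{2}$$
is generically injective on $\mathcal L(G,q)\times\mathbb R$. $\quad\bullet$

*Lemma 2*: Under the same assumptions, let $G'$ be any connected graph on $V$. For generic $K'\in\mathcal M(G',q)$, every $K\in\mathcal M(G,q)$ with $\rho_{q-1}(K)=\rho_{q-1}(K')$ equals $K'$. $\quad\bullet$

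***Theorem 1 (Identification)***: Assume (A0).

(a) Under (A1), $(G,q)$ is identified at delay $1$. Moreover, $R_0$ alone determines generic $K$ within $\mathcal M(G,q)$ up to finitely many possibilities.

(b) Under (A2), $(G,q)$ is identified at delay $2\lceil q(k+1)/(p-1)\rceil+5$. $\quad\bullet$

*Proof*: In both cases the delay is $m+1$. Suppose identification fails. Only finitely many pairs $(G',q')$ compete. By (F2), for one of them there are an open set $\mathcal O\subset\mathcal M(G,q)$ and a smooth map $\Phi:\mathcal O\to\mathcal M(G',q')$ with
$$\Phi(K)\ne K,\qquad \rho_{m+1}\circ\Phi=\rho_{m+1}.$$
By Lemma 1, we may assume that $\rho_m$ is an immersion on $\mathcal O$. Then so is $\Phi$. Hence the two models have equal dimension and, after shrinking $\mathcal O$, $\Phi$ is a diffeomorphism onto an open set. The graph $G'$ is connected, since otherwise $R_0$ would be block diagonal throughout $\mathcal O$, contrary to Proposition 1.

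Consider the generator of frequency warping,
$$\mathcal W_qK=\sin\theta\,\dot K-qsK .$$
The terms in $z^{\pm(q+1)}$ cancel, so $\mathcal W_q$ preserves $\mathcal L(G,q)$. It defines a vector field $\xi$ on $\mathcal O$, along which $S$ has derivative $\sin\theta\,\dot S+qsS$. Integration by parts gives
$$\xi R_h=\tfrac12\big[(q-1-h)R_{h+1}+(q-1+h)R_{h-1}\big].\tag{3}$$
Let $\xi'$ be the pullback of $\mathcal W_{q'}$ by $\Phi$. The functions $R'_h=R_h\circ\Phi$ satisfy (3) with $\xi'$ and $q'$. We claim that $q'=q$ and $\xi'=\xi$.

Under (A2), for $0\le h\le m$ we have
$$(\xi-\xi')R_h=(q-q')\langle z^hsS\rangle,$$
and the claim follows from the injectivity of (2).

Under (A1), equation (3) at $h=0$ and Lemma 1 give $\xi'=\frac{q'-1}{q-1}\xi$. This excludes $q'=0$ because $\mathcal W_0=0$, and excludes $q'=1$ because $\mathcal W_1\ne0$. By (3), the smallest $\xi$-invariant linear space of functions containing $\operatorname{tr}R_0$ is spanned by $\operatorname{tr}R_0,\dots,\operatorname{tr}R_{q-1}$. These analytic functions are linearly independent, as one sees by differentiating at $K=I$ in the directions $\cos(h\theta)I$. The space thus has dimension $q$. The same argument for $\xi'$ gives dimension $q'$, which proves the claim.

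Now apply $\xi=\xi'$ repeatedly to the identities $R'_h=R_h$. Since $q-1-h\ne0$ for $h\le q-2$, we obtain $\rho_{q-1}\circ\Phi=\rho_{q-1}$. This contradicts Lemma 2 on the open set $\Phi(\mathcal O)$.

For the last assertion of (a), Lemma 1 and (F2) show that the fiber of $\rho_0$ through generic $K$ avoids all points where the derivative is not injective. This fiber is discrete and semialgebraic, hence finite. ∎

***Theorem 2 (Necessary delay)***: Let $q\ge1$ and $\mathcal E\ne\emptyset$. If $d=0$, or if
$$d\le\frac{q(p+2|\mathcal E|)}{p^2}-\frac12,$$
then generic $K\in\mathcal M(G,q)$ shares $\rho_d(K)$ with another element of $\mathcal M(G,q)$. $\quad\bullet$

*Proof*: The time reversal $K^\top$ has the same $R_0$ and generically differs from $K$. In the second case, $D(G,q)$ exceeds the target dimension $p(p+1)/2+dp^2$. By (F1) and the constant rank theorem, generic $K$ lies on a curve along which $\rho_d$ is constant. ∎

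***Theorem 3 (Consistency)***: Fix a pair $(G,q)$ that is identified at delay $d$. Let $\lambda_n\to0$ and $n\lambda_n\to\infty$. For generic $K\in\mathcal M(G,q)$,
$$P\{(\hat G,\hat q)=(G,q)\}\to1,\qquad \|\hat K-K\|=O_P(n^{-1/2}).\qquad\bullet$$

*Proof*: Put $D=D(G,q)$. Identification forces $\rho_d$ to be generically an immersion. Hence semialgebraic sets of dimension below $D$ have null preimage.

Let $Y$ be the image of a different model of dimension at most $D$. For generic $K$, identification gives $\rho_d(K)\notin Y$, and (F2) gives $\rho_d(K)\notin\overline Y$.

We have $\hat\Sigma_d-\Sigma_d=O_P(n^{-1/2})$. The excess loss $\ell(\Sigma)-\ell(\hat\Sigma_d)$ is locally quadratic, and bounded away from zero outside any neighborhood of $\hat\Sigma_d$. It is therefore $O_P(1/n)$ for the true model, and stays away from zero for the finitely many other models of dimension at most $D$. Every larger model pays an extra penalty of at least $\lambda_n$. So the selection is consistent, and $\rho_d(\hat K)-\rho_d(K)=O_P(n^{-1/2})$.

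The image points with several preimages, and the discontinuities of the inverse elsewhere, have closure of dimension below $D$ by (F2). Thus $\hat K\to K$ in probability for generic $K$. The immersion property gives the rate. ∎

## 6. Examples

For any $k$-degenerate connected graph, seven delays suffice when $8\le q\le(p-1)/(k+1)$. This allows hubs, and covers trees ($k=1$) and planar graphs ($k=5$).

On any tree with $1001$ nodes, order $500$ is identified at delay $7$. For order $10^5$, the least identifying delay lies between $300$ and $405$.

More generally, fix $k$, suppose $|\mathcal E|\sim kp$, and let $p\to\infty$ and $q/p\to\infty$. The lower and upper bounds are then asymptotic to $(2k+1)q/p$ and $(2k+2)q/p$.

## 7. Conclusions

Under (A0) and either (A1) or (A2), an embedding shorter than the autoregressive order generically determines the process among models with no more parameters, although its zero pattern is uninformative. Under (A1), the least identifying delay is exactly one.

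The lower bounds concern the spectrum, not the graph alone. Orders below six are not covered by Theorem 1. The estimator (1) is combinatorial, and Theorem 3 concerns a fixed model. Efficient algorithms and uniform finite-sample bounds remain open.

## Appendix A. Spectra with Prescribed Resonances

By (F1), a generic rank statement needs only one example. Our examples lie near the boundary of the model, where $K$ is singular at many frequencies.

### A.1. Construction

Fix a tree $T$ on $V$ and integers $0\le r_a\le(q-2)/2$. Put $N=\sum_ar_a$ and
$$\kappa_a(s)=g_a(s)\prod_{j=1}^{r_a}(s-s_{aj})^2 .$$
Here the $s_{aj}\in(-1,1)$ are distinct, and $g_a$ has degree $q-2r_a$ and is positive on $[-1,1]$. Fix base values such that, for $a\ne b$:

- **(B1)** $\kappa_a$ and $\kappa_b$ are coprime;
- **(B2)** $1,\kappa_a,\kappa_b$ are linearly independent;
- **(B3)** $\langle s/g_a\rangle/\langle1/g_a\rangle\ne\langle s/g_b\rangle/\langle1/g_b\rangle$.

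Generic values have these properties.

Let the $g_a$ and $s_{aj}$ vary near the base, and place small couplings $K_{ab}\in\mathcal P$ on the edges of $T$. Set $K_{aa}=\kappa_a+h_a(s)$ with $\deg h_a<2r_a$. The determinant of $K$ is a polynomial in $s$, and we require it to have a double zero at every $s_{aj}$. At the base, the derivative of these conditions with respect to $(h_a)$ is invertible by Hermite interpolation. The implicit function theorem gives an analytic family $\mathcal F$ over a small parameter ball. By uniqueness, the construction splits over the two subtrees when a coupling is zero.

Throughout a sufficiently small ball, $K\succeq0$ on the circle. It is singular at exactly $2N$ points $z_l=e^{\iota\theta_l}$, which we call *resonances*. At each one, a single eigenvalue vanishes to order two, with a null vector $u_l$ analytic in the parameters.

Choose disjoint neighborhoods $O_a$ of the complex zero sets of the base polynomials $\kappa_a$. Shrink the ball so that the zeros of every principal minor $\det K_{UU}$ lie in $\bigcup_{a\in U}O_a$.

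Call $K\in\mathcal F$ *static* if its couplings are constants. Then $K$ is a real symmetric polynomial in $s$. The resonances form $N$ conjugate pairs, each with one real null vector. If all couplings are nonzero, two further facts hold, also for the families on subtrees.

**(T1)** For complex $s$, a nonzero null vector of $K(s)$ has no zero entry. Otherwise some zero entry has a nonzero neighbor, and hence at least two. Deleting that node leaves two singular components, which is impossible because the $O_a$ are disjoint. This is Parter's argument [14].

**(T2)** Outside $\bigcup_aO_a$, every entry of $K^{-1}$ is finite and nonzero. Indeed, up to sign, each cofactor is the product of the couplings along a path and the complementary principal minor.

### A.2. Interpolation

Let $\Pi$ be the space of real polynomials in $s$ of degree below $q$.

*Lemma 3*: Fix a node $v$. Let each $\mathcal C_a$ be $0$, $\mathbb R$, $\Pi$, or, for $a\ne v$, $\operatorname{span}(1,K_{vv})$. Suppose $\sum_a\dim\mathcal C_a\le N-r_v$. For generic static $K$, the only row $w\in\bigoplus_a\mathcal C_a$ with $w(z_l)u_l=0$ for all $l$ is zero. $\quad\bullet$

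*Proof*: We prove a stronger statement by induction on subtrees $U\ni v$. Allow spaces $\mathcal C_a$ of real rational functions with the following properties.

1. Their polynomial parts lie in a space $\mathcal D_a$, which is $\Pi$ or, for $a\ne v$, $\operatorname{span}(1,K_{vv})$.
2. Each has a basis with a fixed denominator $Q_a$, and numerators continuous in $K_{vv}$ near its base value. The $Q_a$ are pairwise coprime and have no zeros in $\bigcup_{c\in U}O_c$.

We claim that arbitrarily near the base there is a static point on $U$, with all couplings nonzero, whose solution space has dimension at most
$$\max\Big\{0,\ \sum_{a\in U}\dim\mathcal C_a-\sum_{a\in U\setminus\{v\}}r_a\Big\}.\tag{4}$$
Together with (F1), this proves the lemma. Note that $K_{aa}\notin\mathcal D_a$ by (B2).

The claim is trivial for $U=\{v\}$. Otherwise take a leaf $a\ne v$, joined to $b$ by the coupling $\epsilon$. Let primes denote restriction to $U'=U\setminus\{a\}$. Eliminating a block of the null vector turns the equations into
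$$\begin{aligned}(w'-\epsilon w_aK_{aa}^{-1}e_b^\top)u'&=0&&\text{at the resonances of }U',\\ w_a-\epsilon w'K'^{-1}e_b&=0&&\text{at the points }s_{aj}.\end{aligned}\tag{5}$$

*Case $\dim\mathcal C_a\le r_a$.* Put $w_a=\epsilon y$, divide the second line by $\epsilon$, and let $\epsilon\to0$. The first line becomes the system on $U'$, whose parameters we choose by induction. The second evaluates $y-w'K'^{-1}e_b$ at the $s_{aj}$.

This rational function vanishes identically only if $(w',y)=0$. To see this, put $\psi=w'K'^{-1}$ and suppose $\psi_b=y$. By (T2) and property 2, a pole of any $w_c$, $c\in U'$, would give $\psi_b$ a pole that $y$ lacks. So $w'$ is polynomial. At a pole of $\psi$, the leading Laurent coefficient would be a left null vector of $K'$ with zero $b$th entry, contrary to (T1). Thus $\psi$ is polynomial, and it is constant by degree. Since $K_{cc}\notin\mathcal D_c$, we get $\psi=0$.

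We can therefore choose the $s_{aj}$ successively so that each lowers the dimension of the remaining solution space, until that space is zero. This gives (4) for the limit system.

*Case $\dim\mathcal C_a>r_a$.* Choose the $s_{aj}$ to impose independent conditions on $\mathcal C_a$ at the base value of $K_{vv}$, and hence nearby. Let $\mathcal C_a'$ be their common kernel. Put $w'=\epsilon\tilde w$, divide the first line of (5) by $\epsilon$, and let $\epsilon\to0$. The result is the system on $U'$ with $\mathcal C_b$ replaced by $\mathcal C_b+\kappa_a^{-1}\mathcal C_a'$.

This sum is direct. A common element has no finite poles and is bounded at infinity, so it is constant. It is then zero because $\kappa_a\notin\mathcal D_a$. Properties 1 and 2 persist, and induction gives (4) for the limit system.

In both cases, (F1) preserves the bound for small $\epsilon\ne0$. ∎

*Lemma 4*: Put $N'=N-\max_ar_a$, and let $\Delta_T$ be the maximum degree of $T$. Assume either

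(a) $G$ is $k$-degenerate and $N'\ge q(k+1)+2(p-1)$, or

(b) $G$ has maximum degree $\Delta$ and $N'\ge q(\Delta+1)+\min\{p-1,(\Delta+1)\Delta_T\}$.

Then, for generic static $K$,
$$E\in\mathcal L(G,q),\quad E(z_l)u_l=0\ \text{ for all }l\quad\Longrightarrow\quad E\in\mathbb RK.\tag{6}$$
This also holds generically when any chosen set of couplings is allowed to vary in $\mathcal P$. The tree need not be contained in $G$. $\quad\bullet$

*Proof*: Write $E=E^+(s)+\iota\sin\theta\,E^-(s)$. Here $E^+$ is real symmetric of degree at most $q$, and $E^-$ is real antisymmetric of degree below $q$. As the null vectors are real, both parts annihilate them. We show that every row of $E^\pm$ is a constant combination of rows of $K$.

In case (a), proceed in degeneracy order. Let $\mathcal B$ consist of the current node $v$ and its later neighbors. By induction and (anti)symmetry, the entries of row $v$ at earlier neighbors lie in $\operatorname{span}(1,K_{vv})$. In case (b), let $\mathcal B$ consist of $v$ and all its neighbors.

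Subtract multiples of the rows of $K$ indexed by $\mathcal B$ to bring the entries on $\mathcal B$ into $\Pi$. Outside $\mathcal B$, this adds only constants, and only at $T$-neighbors of $\mathcal B$. The assumed inequality allows us to apply Lemma 3, so the remainder is zero.

Thus $E^-=0$ by degree, and $E^+=CK$ for a constant matrix $C$. By symmetry, $C_{ab}K_{bb}-C_{ba}K_{aa}$ is constant for $a\ne b$. So $C$ is diagonal by (B2), and it is scalar because $T$ is connected.

For the last assertion, the solution space just found has dimension one if $T\subseteq G$, and zero otherwise. When $T\subseteq G$, $K$ is always a solution. Now apply (F1). ∎

## Appendix B. Proof of Lemma 1

### B.1. The Derivative Near a Resonant Spectrum

For $K\in\mathcal F$, put $K_\eta=K+\eta^2I$ and $S_\eta=K_\eta^{-1}$. Let $\mathcal A_m$ be the space of complex row polynomials in $z$ of degree at most $m$. Call $\alpha\in\mathcal A_m$ *null* if $\alpha(z_l)u_l=0$ for all $l$. We need two conditions.

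- **(H1)** The $2N$ functionals $\alpha\mapsto\alpha(z_l)u_l$ are independent on $\mathcal A_m$.
- **(H2)** Two null rows give linearly independent vectors $(\langle\alpha K^{-1}\alpha^*\rangle,\langle s\,\alpha K^{-1}\alpha^*\rangle)$.

Together they define an open subset of $\mathcal F$. Indeed, under (H1) the null rows vary continuously, and the integrands in (H2) are locally uniformly bounded.

*Lemma 5*: Assume (H1) and (H2). Along a sequence $\eta\downarrow0$, suppose $E_\eta\to E$ in $\mathcal L(G,q)$, and real affine functions $\phi_\eta(s)$ satisfy
$$\langle z^hS_\eta E_\eta S_\eta\rangle=\langle z^h\phi_\eta S_\eta\rangle,\qquad |h|\le m.\tag{7}$$
Then there are vectors $y_l$ and real numbers $\nu_l$, opposite at conjugate resonances, such that
$$E(z_l)u_l=K(z_l)y_l+\nu_l\dot K(z_l)u_l,\tag{8}$$
$$\alpha(z_l)y_l+\nu_l\dot\alpha(z_l)u_l=0\quad\text{for all null }\alpha.\tag{9}$$
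Also, for small $\eta$, equation (7) with $E_\eta=0$ forces $\phi_\eta=0$. $\quad\bullet$

*Proof*: Near $\theta_l$, put $\sigma=\theta-\theta_l$. Let $\lambda=\mu_l\sigma^2+O(\sigma^3)$, with $\mu_l>0$, be the small eigenvalue. Let $u$ be its analytic unit eigenvector, and rescale $u_l$ to equal $u(\theta_l)$. With $\Lambda=\lambda+\eta^2$,
$$S_\eta=uu^*/\Lambda+P_\eta .$$
Here $P_\eta\to P$ uniformly, and $P(\theta_l)$ is the pseudoinverse of $K(z_l)$. Over a small symmetric interval in $\sigma$,
$$\eta\!\int\!\frac1\Lambda\to\frac{\pi}{\mu_l^{1/2}},\qquad \eta^3\!\int\!\frac1{\Lambda^2}\to\frac{\pi}{2\mu_l^{1/2}},\qquad \eta\!\int\!\frac{\sigma^2}{\Lambda^2}\to\frac{\pi}{2\mu_l^{3/2}},$$
$$\int\frac\sigma\Lambda=O(1),\qquad \int\frac\sigma{\Lambda^2}=O(\eta^{-1}),\qquad \int\Big(\frac{|\sigma|}\Lambda+\frac{|\sigma|^3}{\Lambda^2}\Big)=O(\ln\eta^{-1}).$$
The two signed estimates use cancellation of the odd leading term. Equation (7) says that
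$$\langle\alpha S_\eta E_\eta S_\eta\beta^*\rangle=\langle\phi_\eta\alpha S_\eta\beta^*\rangle\qquad(\alpha,\beta\in\mathcal A_m).\tag{10}$$
Put $e_\eta=u^*E_\eta u$ and $e=u^*Eu$. We use (10) four times.

First, take $\alpha=\beta$ to be each row in (H2). The left side is $O(\eta^{-1})$, so (H2) gives $\|\phi_\eta\|=O(\eta^{-1})$. It also gives the last assertion of the lemma.

Second, take arbitrary $\alpha,\beta$ and multiply by $\eta^3$. In the limit,
$$\sum_l\mu_l^{-1/2}e(\theta_l)\,\alpha(z_l)u_l\,\overline{\beta(z_l)u_l}=0.$$
Hence $e(\theta_l)=0$ by (H1).

Third, repeat the first step using $|e_\eta|\le o(1)+O(|\sigma|)$. This gives $\|\phi_\eta\|=o(\eta^{-1})$.

Finally, take $\alpha$ null and $\beta$ arbitrary, and multiply by $\eta$. The right side is $O(\eta\|\phi_\eta\|)$, which tends to zero. The numerator over $\Lambda^2$ is
$$(\alpha u)e_\eta\overline{\beta u}=a_\eta\sigma+b_\eta\sigma^2+O(\sigma^3),$$
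where $a_\eta\to0$ and $b_\eta$ tends to the value of $(\dot\alpha u+\alpha\dot u)\dot e\,\overline{\beta u}$ at $\theta_l$. The only other surviving term is $\alpha P_\eta E_\eta u\,\overline{\beta u}/\Lambda$. Since $\beta$ is arbitrary, (H1) gives (9) with
$$\nu_l=\dot e(\theta_l)/(2\mu_l),\qquad y_l=(PEu+\nu_l\dot u)(\theta_l).$$
Equation (8) follows from $e=0$ and $K\dot u=-\dot Ku$ at $\theta_l$. The sign property holds because $e$ and $\lambda$ are even in $\theta$. ∎

### B.2. The Case (A2)

Take a spanning tree of $G$ and $r_a=r$ for all $a$. At the base, the functionals in (H1) are already independent on $\mathcal A_{2r-1}$, by polynomial interpolation. The rows $z^r\prod_j(s-s_{aj})e_a^\top$ give (H2), by (B3). Choose a nearby $K$ that also satisfies (6), using Lemma 4(a).

Suppose (2) has a nonzero kernel element at every small $\eta$. Write its matrix part as $E_\eta+a_\eta K_\eta$, with $E_\eta$ orthogonal to $K$ in coefficient space. Then (7) holds. The last assertion of Lemma 5 shows that $E_\eta\ne0$. After normalizing and passing to a subsequence, we obtain a nonzero limit $E\perp K$.

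By (9), for each $l$ there are constants $c_j$ such that
$$\alpha(z_l)y_l+\nu_l\dot\alpha(z_l)u_l=\sum_jc_j\alpha(z_j)u_j\qquad(\alpha\in\mathcal A_{2r}).$$
Substitute $\alpha=(z-z_l)\tilde\alpha$. Independence on $\mathcal A_{2r-1}$ gives $\nu_l=0$ and $c_j=0$ for $j\ne l$. Hence $y_l=c_lu_l$, and (8) gives $E(z_l)u_l=0$. This contradicts (6). So (2) is injective at some $K_\eta$, and (F1) applies.

### B.3. The Case (A1)

Here $\Delta\ge2$. Put $L=q(\Delta^2+1)$ and $N=2L+1$. A ball of radius three has at most $\Delta^3$ nodes. Thus a maximal set $X$ of nodes at pairwise distance at least four has size at least $p/\Delta^3\ge4N^2+2N$.

Choose a spanning tree $T$ of $G$ containing every edge incident to $X$, and a subtree $U$ with $2N$ nodes. Split $U$ into halves $U_0,U_1$. Put $r_a=1$ on $U_1$ and $r_a=0$ elsewhere. Lemma 4(b) applies. Remove from $X$ the nodes within distance one of $U$; at least $4N^2$ remain.

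For $j\notin U$, let $\pi(j)$ be its parent toward $U$. For $a\in X$, let $\mathcal N_a$ consist of $a$, its children and its grandchildren. Then $|\mathcal N_a|\le\Delta^2$, and the sets $\mathcal N_a\cup\{\pi(a)\}$ are disjoint. Let $\mathcal F'$ be the subfamily in which $K_{j\pi(j)}$ is constant for all $j\notin U\cup X\cup\pi(X)$.

For $m=0$, equation (9) says that $y_l$ lies in the span of the null vectors. So (8) becomes
$$E(z_l)u_l=\nu_l\dot K(z_l)u_l+\sum_{j\ne l}M_{jl}K(z_l)u_j,\tag{11}$$
where $(M,\nu)\in\mathbb C^{4N^2}$. Let $\mathcal Z_0$ be the three-dimensional space of pairs with $M=0$ and $\nu_l=\chi(z_l)$ for some $\chi\in\operatorname{span}_{\mathbb C}(z^{-1},1,z)$.

*Lemma 6*: For generic $K\in\mathcal F'$, equation (11) with $E\in\mathcal L(G,q)$ implies $(M,\nu)\in\mathcal Z_0$. $\quad\bullet$

*Proof*: *Step 1: a relaxed system.* Fix $a\in X$ and put $b=\pi(a)$. Row $a$ of $E$ is supported on $b$, $a$ and the children of $a$. Subtract multiples of the rows of $K$ at these children and at $a$. We obtain a row $w^a$ of Laurent degree at most $q$, supported on $\mathcal N_a\cup\{b\}$, with no $z^q$ term on $\mathcal N_a$. This does not change the left side of (11).

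Keep only the rows $a\in X$ of (11), and regard the $w^a$ as unrelated complex unknowns of this form. Every element of $\mathcal Z_0$ extends to a solution, obtained from combinations of
$$\dot K,\qquad z(\dot K-\iota qK),\qquad z^{-1}(\dot K+\iota qK).$$
By (F1), it suffices to find a point where the relaxed system has at most three independent solutions.

*Step 2: weak coupling.* Fix a static point on $U$ with nonzero couplings. For $j\notin U$, put $K_{j\pi(j)}=-\epsilon W_j$ and $\gamma_j=W_j/\kappa_j$. Here $W_j\in\mathcal P$ is free on $X\cup\pi(X)$ and equals one elsewhere. As $\epsilon\to0$,
$$\epsilon^{-\operatorname{depth}(j)}u_{l,j}\to\hat u_{l,j}=\gamma_j(z_l)\hat u_{l,\pi(j)}.$$
The entries on $U$ are nonzero by (T1). After rescaling equations and unknowns by powers of $\epsilon$, the equations for $a$ tend to
$$\hat u_{l,b}F(z_l)=\kappa_a(z_l)\Big[\sum_{j\ne l}M_{jl}\big(\gamma_a(z_j)-\gamma_a(z_l)\big)\hat u_{j,b}-\nu_l\dot\gamma_a(z_l)\hat u_{l,b}\Big].\tag{12}$$
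Here $F=w^a_b+\sum_{c\in\mathcal N_a}w^a_c\Gamma_c$, and $\Gamma_c$ is the product of the $\gamma$'s on the path from $a$ to $c$, endpoints included.

We can write $F=P/Q$, with $Q=\prod_{c\in\mathcal N_a}\kappa_c$ and $P$ of Laurent degree at most $L$. For generic parameters, $w^a\mapsto F$ is injective. Indeed, a deepest nonzero $w^a_c$ has fewer than $2q$ zeros in $\mathbb C\setminus\{0\}$, so it leaves an uncancelled pole at a zero of $\kappa_c$. Since $2N-1>2L$, any $2N-1$ of the values $F(z_l)$ determine $w^a$.

*Step 3: excluding a fixed pair.* Call $W_a,W_b,\kappa_b$ and $(\kappa_c)_{c\in\mathcal N_a}$ the *local parameters* of $a$. Fix the other parameters, with all $\hat u_{l,\pi(b)}\ne0$. We claim that, for a fixed $(M,\nu)\notin\mathcal Z_0$, generic local parameters make (12) unsolvable.

Otherwise the maximal minors of the augmented system vanish identically, being rational in the parameters. Then (12) is solvable for all complex local parameters at which its coefficient matrix is defined and has full column rank.

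Fix $l$, and take $W_b=(z-z_l)(z-\omega)$, with $\omega$ and the other local parameters generic. The rank remains full by Step 2, but $\hat u_{l,b}=0$. Equation $l$ becomes
$$\sum_{j\ne l}M_{jl}\big(\gamma_a(z_j)-\gamma_a(z_l)\big)\hat u_{j,\pi(b)}\frac{(z_j-z_l)(z_j-\omega)}{\kappa_b(z_j)}=0.$$
This is a rational identity in $\omega$ and $\kappa_b$. Put $\omega=\bar z_j$, and let one root of $\kappa_b$ tend to $\cos\theta_j$. Only the $j$th term can blow up. Generically $\gamma_a(z_j)\ne\gamma_a(z_l)$, so $M_{jl}=0$.

Thus $M=0$. For generic local parameters, (12) now gives $\nu_l=\chi(z_l)$, where
$$\chi=-\frac{F}{\kappa_a\dot\gamma_a}=-\frac{P}{(Q/\kappa_a)(\kappa_a\dot W_a-\dot\kappa_aW_a)}.$$
In the last fraction, both numerator and denominator have Laurent degree at most $L$. Since $2N>4L$, the values $\nu_l$ determine $\chi$, which is therefore independent of the local parameters. Two generic choices give denominators with no common zero in $\mathbb C\setminus\{0\}$. Hence $\chi$ is a Laurent polynomial. At zero and at infinity, $F$ has a pole of order at most $q$, while $\kappa_a\dot\gamma_a$ generically has a pole of order exactly $q-1$. So $\chi$ has degree at most one, contradicting $(M,\nu)\notin\mathcal Z_0$.

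*Step 4: combining the rows.* Process $X$ in order of depth. The local parameters of a node do not occur in the equations of earlier nodes. While the space of surviving pairs $(M,\nu)$ is not contained in $\mathcal Z_0$, Step 3 lets us lower its dimension by a generic choice of local parameters. After $4N^2$ nodes, it is contained in $\mathcal Z_0$. Generic choices also keep all $\hat u_{l,j}$ nonzero and make every $w^a$ a function of $(M,\nu)$. The limit system thus has at most three independent solutions. By (F1), so does the relaxed system for small $\epsilon\ne0$. ∎

Next we verify (H1) and (H2) somewhere in $\mathcal F'$. Set the couplings outside $U$ to zero, and take a generic static point on $U$ near the base. Its $N$ real null vectors have independent restrictions to $U_1$, by proximity to the base. They also have independent restrictions to $U_0$, by Lemma 3 with a root in $U_0$, $\mathcal C_a=\mathbb R$ on $U_0$, and $\mathcal C_a=0$ on $U_1$.

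Conjugate $K$ by the diagonal matrix equal to $z$ on $U_1$ and one elsewhere. The result is in $\mathcal F'$. Each conjugate pair of null vectors now spans $(u|_{U_0},0)$ and $(0,u|_{U_1})$, which gives (H1). Two coordinate rows outside $U$ give (H2), by (B3).

We may therefore choose $K\in\mathcal F'$ satisfying (H1), (H2), (6) and Lemma 6. The matrices $K$ and $\mathcal W_qK$ are independent, because $u^*(\mathcal W_qK)u$ has a simple zero at each resonance whereas $u^*Ku$ has a double zero.

Suppose the derivative of $\rho_0$ has a nonzero kernel element at every small $\eta$. Write it as $E_\eta+a_\eta K_\eta+b_\eta\mathcal W_qK_\eta$, with $E_\eta$ orthogonal to $K$ and $\mathcal W_qK$. By (3), equation (7) holds with $\phi_\eta=b_\eta(q-1)s-a_\eta$. As in B.2, we obtain a nonzero limit $E$, orthogonal to both matrices and satisfying (11).

Lemma 6 gives $M=0$. Since $\nu$ is real and odd, it also gives $\nu_l=c\sin\theta_l$. Thus $E-c\mathcal W_qK$ annihilates all the null vectors. By (6), $E\in\operatorname{span}(K,\mathcal W_qK)$, a contradiction. Applying (F1) completes the proof of Lemma 1. ∎

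## Appendix C. Proof of Lemma 2

*Step 1: linear equations for a competitor.* Factor $K'=A^*A=B^*B$ as in (F3), and stack $A$ over $B$ to form $\Psi$. For $K'\succ0$ with PSD $S'$, consider the real row polynomials $a$ of degree at most $q$ satisfying
$$\langle z^{-h}aS'\rangle=0,\qquad 1\le h\le q-1.\tag{13}$$
They form a space of dimension $2p$ that depends only on $\rho_{q-1}(K')$. The matrix $AS'=(A^*)^{-1}$ contains only nonpositive powers of $z$, while $BS'=(B^*)^{-1}$ contains only powers at least $q$. Hence the rows of $\Psi$ satisfy (13), are independent, and form a basis.

If $\rho_{q-1}(K)=\rho_{q-1}(K')$, the rows of a factor of $K$ lie in the same space. Thus $K=\Psi^*M\Psi$ for some $M$ in
$$\mathcal S(K')=\{M\in\mathbb R^{2p\times2p}:\ M=M^\top,\ \Psi^*M\Psi\in\mathcal L(G,q)\}.$$
Put $J=\operatorname{diag}(I,-I)$. It suffices to show that $\mathcal S(K')\subseteq\operatorname{span}(I,J)$ for generic $K'$. Then $K$ is a multiple of $K'$, and equality of $R_0$ finishes the proof.

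By the Yule–Walker equations, $\Psi$ can be chosen analytic on $\mathcal M(G',q)$. At a boundary point with nonzero determinant polynomial, the factors of any approaching sequence are bounded. By Hurwitz's theorem, their subsequential limits are the factors in (F3). The kernel dimensions used below are therefore upper semicontinuous at such points too.

Choose a spanning tree $T$ of $G'$, containing an edge outside $G$ if there is one. Form $\mathcal F$ with $r_a=r$ for all $a$, taking $r=2$ under (A1). Lemma 4 applies in either case.

*Step 2: a nondegeneracy condition.* We show that, on a nonempty open subset of $\mathcal F$,
$$M=M^\top,\quad\Psi^*M\Psi=0\quad\Longrightarrow\quad M\in\mathbb RJ.\tag{14}$$
Put $\tilde q=q-2r\ge2$. First consider $\tilde K\in\mathcal M(T,\tilde q)$, with PSD $\tilde S$, autocovariances $\tilde R_h$ and stacked factors $\tilde\Psi$. If $\tilde\Psi^*M\tilde\Psi=0$, then
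$$\tilde\Psi(w)^\top M\tilde\Psi(z)=(1-zw)\sum_{i,j}H_{ij}f_i(w)^\top f_j(z).$$
Here $H$ is symmetric, and the $f_i$ are the monomial rows of degree below $\tilde q$.

Use the inner product $(a,b)=\langle a\tilde Sb^*\rangle$, and define the self-adjoint operator $\mathsf Ha=\sum_{i,j}(a,f_i)H_{ij}f_j$ on the span of these rows. The orthogonality (13), at order $\tilde q$, gives $\mathsf H(za)=z\mathsf Ha$ for $\deg a\le\tilde q-2$. As all outputs have degree below $\tilde q$, this forces $\mathsf Ha=aY$ for a constant matrix $Y$. The map $M\mapsto Y$ is injective, and self-adjointness gives
$$Y\tilde R_h=\tilde R_hY^\top,\qquad |h|\le1.$$

Take $\tilde K=I+\delta(zC+z^{-1}C^\top)$ with small $\delta>0$. Let the symmetric part of $C$ be diagonal with distinct entries, and let its antisymmetric part have support exactly $T$. This process has order one, so $\tilde R_h=(\tilde R_1\tilde R_0^{-1})^h\tilde R_0$ for $h\ge0$. The relations above therefore extend to every lag, giving $\tilde KY=Y^\top\tilde K$. Thus $Y$ is symmetric and commutes with both parts of $C$, so it is scalar.

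This proves the analogue of (14) at one point of $\mathcal M(T,\tilde q)$, and hence generically. Choose such a generic $\tilde K$ near $\operatorname{diag}(g_a)$, and put
$$Z=\operatorname{diag}\Big(z^r\prod_j(s-s_{aj})\Big).$$
Then $Z^*\tilde KZ\in\mathcal F$ has stacked factors $\tilde\Psi Z$, so it satisfies (14). By semicontinuity, so do nearby points.

*Step 3: conclusion.* Choose $K'\in\mathcal F$ satisfying both (6) and (14). Since $A^*A=B^*B=K'$, we have $\Psi(z_l)u_l=0$. For $M\in\mathcal S(K')$, implication (6) gives $\Psi^*M\Psi=cK'$, with $c=0$ if $T\not\subseteq G$. Then (14) gives $M-\frac c2I\in\mathbb RJ$.

Hence $\mathcal S(K')$ has dimension two if $G'\subseteq G$, and dimension one otherwise. These bounds pass to $K'+\eta^2I$ for small $\eta$, and then to generic points of $\mathcal M(G',q)$. The space always contains $J$, and it contains $I$ when $G'\subseteq G$. So generically it lies in $\operatorname{span}(I,J)$, as required. ∎
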